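# THE ORACLE COMPLEXITY OF GLOBAL MINIMIZATION BY MEANS OF CONCAVE AND MINIMUM TYPE CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization to accuracy $\epsilon$ over a compact convex set $C\subset\mathbb R^n$, given an oracle which returns a concave $M$-Lipschitz support function at each point. Assume that Gaussian smoothing with parameter $\sigma$ lowers each support function by at most $\epsilon$ at its point of contact. For every $C$, we bound the worst-case number of oracle calls from above and below by a Hausdorff type content of $C$. The two bounds differ by absolute constants, an absolute change of scale and a factor $\lceil (M\sigma/\epsilon)^2\rceil$. On sets of bounded radius the complexity is therefore bounded independently of $n$. For minima of $k$ affine functions with slopes of norm at most $M$ on a ball of radius $R$, we find the logarithm of the complexity up to absolute factors, provided that $2\le k\le 2^n$ and $MR/\epsilon$ exceeds an absolute constant. For $k=n+1$ and fixed $MR/\epsilon>1$, the complexity has the exact order $n^{\lceil (MR/\epsilon)^2\rceil-1}$.

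2020 *Mathematics Subject Classification.* 90C26, 90C60, 68Q25, 52A23.

*Key words and phrases.* Cutting plane method, abstract convexity, minimum type subgradient, oracle complexity, Gaussian smoothing, majorizing measures.

## 1. Introduction

Once an optimization method is known to converge, one asks how much information it needs. For an $M$-Lipschitz function on a ball of radius $R$, there are two classical answers [12]. Without further structure, the number of evaluations is exponential in the dimension. If an affine support function is available at each point, then $O((MR/\epsilon)^2)$ evaluations suffice in every dimension. Abstract convexity lies between these cases, since it supplies global support functions which need not be affine.

The generalized cutting plane method uses such support functions [15, 18]. Its best known instance is the cutting angle method [2, 5]. Building on [19], Doagooei and Tammer [7] apply it to degree-one calm functions, with cuts of the form

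$$h(y)=\min_{1\le j\le n+1}\big(\langle a_j,y\rangle+\alpha_j\big).$$

They smooth the resulting max-min model and state finite termination under the hypothesis $\|a_j\|\le M$ [7, Theorem 4.4]. No bound on the number of iterations is given, and each iteration requires an approximate global minimizer of a nonconvex function.

The equicontinuity argument behind such theorems gives only a packing bound, exponential in $n$. The method can indeed be exponentially slow even for affine cuts [13, Section 3.3]. Sharper bounds are known in terms of packings of level sets [3], or of the dimension of the nonconvex or nonlinear part of the problem [16, 22]. They do not say which nonlinear cuts remove the dependence on the dimension.

In this paper we answer that question for concave Lipschitz cuts and convex feasible sets. What matters is how far a cut can be smoothed. Suppose that each cut $h$, returned at a point $x$, is $M$-Lipschitz and satisfies

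$$h(x)-\mathbb E\,h(x+\sigma g)\le\epsilon, \tag{1.1}$$

where $g$ is a standard Gaussian vector. The directions in which $h$ is nonlinear may change arbitrarily with $x$. Our main result, Theorem 4.4, states that for every compact convex $C$ the worst-case number $N$ of oracle calls satisfies

$$\tfrac14\,\Gamma(30)-1\ \le\ N\ \le\ 2\big\lceil (M\sigma/\epsilon)^2\big\rceil\,\Gamma(1/L).$$

Here $L$ is an absolute constant. The number $\Gamma(\lambda)$ is the least cost of covering $C$ by balls, where a ball of radius $\lambda r$ costs $1$ if $r\le\epsilon/M$ and $e^{r^2/\sigma^2}$ otherwise. The upper bound is attained by a deterministic method which certifies its answer. The lower bound holds for randomized methods and uses only minimum type cuts.

We then consider minima of $k$ affine functions with slopes of norm at most $M$, on a ball of radius $R$. Put $\kappa=MR/\epsilon$. If $2\le k\le2^n$ and $\kappa$ exceeds an absolute constant, the logarithm of the complexity has the order $n\ln(1+\kappa^2\ln k/n)$. For the cuts of [7], where $k=n+1$, and for fixed $\kappa>1$, the complexity has the exact order $n^{\lceil\kappa^2\rceil-1}$. Thus the bounded slope hypothesis of [7] permits global minimization with polynomially many calls at each fixed relative accuracy.

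Several ingredients come from elsewhere. The upper bound rests on Talagrand's majorizing measure theorem [20, 21]. Guessing a branch inside a dimension-free iteration is familiar from core-set algorithms [4]; see also the no-dimension Helly theorem [1]. Averaging cuts is the usual way to form an accuracy certificate [11]. Gaussian width of gradients is used as a complexity measure in [8], where the set of all gradients must be small. Our lower bounds use the classical hidden minimum argument [12], a discrete form of Frostman's lemma [9] and a block construction as in concatenated codes.

The paper is organized as follows. Section 2 fixes the model and recalls the tools. Section 3 describes a branching cutting plane method. Section 4 proves the upper and lower bounds. Section 5 treats cuts with a prescribed number of pieces and ends with two examples.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(z,r)$ is a closed ball, $C\subset\mathbb R^n$ is nonempty, compact and convex, and $M,\sigma,\epsilon>0$. The projection $P_Q$ onto a nonempty closed convex set $Q$ satisfies

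$$\|y-P_Qz\|^2\le\|y-z\|^2-\operatorname{dist}(z,Q)^2\qquad(y\in Q). \tag{2.1}$$

A *cut* of $f:C\to\mathbb R$ at $x\in C$ is a concave function $h:\mathbb R^n\to\mathbb R$ with $h\le f$ on $C$ and $h(x)=f(x)$. It is *admissible* if it is $M$-Lipschitz and satisfies (1.1). An *oracle* for $f$ assigns a cut to each $x\in C$. If all these cuts are $M$-Lipschitz, then so is their supremum $f$.

Let $N$ be the least number of calls with which some deterministic method returns a point $\hat x\in C$ with $f(\hat x)\le\min_Cf+\epsilon$, for every $f$ and every oracle with admissible cuts. The method knows $C,M,\sigma,\epsilon$ and learns about $f$ only through the oracle. Define $N^{\rm ran}\le N$ in the same way for randomized methods which succeed with probability at least $1/2$.

Define $N_k$ and $N_k^{\rm ran}$ likewise for oracles whose cuts are minima of at most $k$ affine functions with slopes of norm at most $M$.

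The Gaussian width of a finite set $A\subset\mathbb R^n$ is $w(A):=\mathbb E\max_{a\in A}\langle a,g\rangle$. If $h$ is a minimum of affine functions with set of slopes $A$, then $h(x+u)\ge h(x)+\min_{a\in A}\langle a,u\rangle$. Together with the standard bound for Gaussian maxima, this gives

$$h(x)-\mathbb Eh(x+\sigma g)\le\sigma w(A)\le\sigma\sqrt{2\ln|A|}\,\max_{a\in A}\|a\|. \tag{2.2}$$

Put

$$\varphi(r):=\begin{cases}1,&0\le r\le\epsilon/M,\\ e^{r^2/\sigma^2},&r>\epsilon/M,\end{cases}\qquad\quad \Gamma(\lambda):=\inf\sum_i\varphi(r_i/\lambda),$$

where the infimum is over finite covers of $C$ by balls $B(c_i,r_i)$ with $r_i>0$. By (2.1), the centers may be taken in $C$. Let $\nu(C,r)$ be the least number of balls of radius $r$ which cover $C$.

We use two elementary covering facts. First, comparison of volumes shows that an $\alpha$-separated subset of the unit ball of $\mathbb R^m$ has at most $(1+2/\alpha)^m$ points, and that a maximal one has at least $\alpha^{-m}$ points. Second, a family of closed balls with bounded radii has a disjoint subfamily whose fivefold enlargements cover its union [9, Theorem 2.1].

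The only deep tool is the convex hull form of the majorizing measure theorem.

**Theorem 2.1** ([20]; [21], Section 2.11)**.** *There is an absolute constant $L_0$ with the following property. For every finite set $A\subset\mathbb R^n$ with $0\in A$, there are vectors $s_1,\dots,s_m$ such that*

$$A\subset\operatorname{conv}\{0,s_1,\dots,s_m\},\qquad \|s_i\|\le\frac{L_0\,w(A)}{\sqrt{\ln(i+1)}}.$$

We set

$$L:=\max\{16,\,12L_0\},\qquad T:=\big\lceil(M\sigma/\epsilon)^2\big\rceil.$$

## 3. Branching cutting plane method

We say that $y\in C$ *survives* a cut $h$ returned at $x$ if $h(y)\le f(x)-\epsilon$. The set of surviving points is in general not convex. We cover it by convex sets and move to each of them by projection. There may be very many such sets, but we arrange that most of them are far away, so that moving there makes large progress.

**Lemma 3.1.** *Let $p:\mathbb R^n\to[0,\infty)$ be convex, with $p(0)=0$ and $\mathbb Ep(\sigma g)\le\epsilon$.*

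(i) *If $\|u\|\le\sigma/4$, then $p(u)\le2\epsilon/3$.*

(ii) *For every compact $Y\subset\mathbb R^n$, there are vectors $s_1,\dots,s_m$ with*
$$\|s_i\|\le\frac{3L_0}{\sigma\sqrt{\ln(i+1)}}$$
*such that every $u\in Y$ with $p(u)\ge\epsilon$ satisfies $\langle s_i,u\rangle>1$ for some $i$.*

*Proof.* (i) Let $e$ be a unit vector. The event $\langle g,e\rangle>0$ has probability $1/2$, and the conditional mean of $g$ on it is $\sqrt{2/\pi}\,e$. Since $p\ge0$, Jensen's inequality gives $p(\sigma\sqrt{2/\pi}\,e)\le2\epsilon$. By convexity and $p(0)=0$,
$$p(u)\le\sqrt{2\pi}\,\epsilon\|u\|/\sigma\qquad\text{for }\|u\|\le\sigma\sqrt{2/\pi}.$$
It remains to note that $\sqrt{2\pi}/4<2/3$.

(ii) Let $Y':=\{u\in Y\mid p(u)\ge\epsilon\}$. For $u\in Y'$, take an affine minorant $\langle c,\cdot\rangle-\beta$ of $p$ which is exact at $u$. Since $p(0)=0$, we have $\beta\ge0$. Put $a_u:=c/(\beta+\epsilon/2)$. Then

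$$\langle a_u,u\rangle>1,\qquad \langle a_u,v\rangle\le\frac{p(v)+\beta}{\beta+\epsilon/2}\le1+\frac{2p(v)}\epsilon\quad(v\in\mathbb R^n).$$

The set $Y'$ is compact, so finitely many of the open half-spaces $\{\langle a_u,\cdot\rangle>1\}$ cover it. Let $A$ consist of the corresponding vectors $a_u$ and $0$. Taking $v=\sigma g$ in the second inequality gives $\sigma w(A)\le3$.

Apply Theorem 2.1 to $A$. If $\langle a,u\rangle>1$ for some $a\in\operatorname{conv}\{0,s_1,\dots,s_m\}$, then $\langle s_i,u\rangle>1$ for some $i$. □

The linear parts of the cuts may be much steeper than $\epsilon/\sigma$. We handle them by $T$ subgradient steps in a small ball, and branch only on the average of the resulting cuts. This keeps $M$ out of the exponent.

**Algorithm 1. (One branching step)**

**Input:** A point $z\in C$.

**Step 1.** Put $D:=C\cap B(z,\sigma/8)$, $x_1:=z$ and $\gamma:=\sigma/(8M\sqrt T)$. For $t=1,\dots,T$, obtain the cut $h_t$ at $x_t$, choose a supergradient $b_t$ of $h_t$ at $x_t$, and set $x_{t+1}:=P_D(x_t-\gamma b_t)$.

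**Step 2.** Define
$$p_t(u):=h_t(x_t)+\langle b_t,u\rangle-h_t(x_t+u),\qquad p:=\frac1T\sum_{t=1}^Tp_t,\qquad \ell(y):=\frac1T\sum_{t=1}^T\langle b_t,x_t-y\rangle.$$

**Step 3.** Take $s_1,\dots,s_m$ from Lemma 3.1(ii), applied to $p$ and $Y:=2(C-z)$.

**Output:** The closed convex sets
$$Q_0:=\{y\in C\mid\ell(y)\ge\epsilon/6\},\qquad Q_i:=\{y\in C\mid\langle s_i,y-z\rangle\ge1/2\}\quad(1\le i\le m).$$

For admissible cuts, each $p_t$ is convex and nonnegative, $p_t(0)=0$, and $\mathbb Ep_t(\sigma g)\le\epsilon$ by (1.1). The same holds for $p$, so Step 3 is well defined.

**Lemma 3.2.** *Assume that the cuts are admissible. Every $y\in C$ which survives $h_1,\dots,h_T$ belongs to some $Q_i$. Moreover, with $d_i:=\operatorname{dist}(z,Q_i)$, and $d_i=\infty$ if $Q_i=\emptyset$,*

$$\sum_{i=0}^m\exp(-L^2d_i^2/\sigma^2)\le\frac12. \tag{3.1}$$

*Proof.* Let $y$ survive all $T$ cuts. The vector $y-x_t$ is the midpoint of $2(y-z)$ and $2(z-x_t)$, and $\|2(z-x_t)\|\le\sigma/4$. Lemma 3.1(i) gives

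$$\epsilon\le h_t(x_t)-h_t(y)=\langle b_t,x_t-y\rangle+p_t(y-x_t)\le\langle b_t,x_t-y\rangle+\tfrac12p_t(2(y-z))+\tfrac\epsilon3.$$

Average over $t$. If $y\notin Q_0$, we obtain $p(2(y-z))>\epsilon$. By Lemma 3.1(ii), $y\in Q_i$ for some $i\ge1$.

Now let $u\in D$. By (2.1) and $\|b_t\|\le M$,
$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2-2\gamma\langle b_t,x_t-u\rangle+\gamma^2M^2.$$
Summing over $t$ gives
$$\ell(u)\le\frac{(\sigma/8)^2}{2\gamma T}+\frac{\gamma M^2}2=\frac{M\sigma}{8\sqrt T}\le\frac\epsilon8.$$
Hence $Q_0\cap D=\emptyset$ and $d_0\ge\sigma/8$. For $i\ge1$, the bound on $\|s_i\|$ gives $d_i\ge\sigma\sqrt{\ln(i+1)}/(6L_0)$. By the choice of $L$, the sum in (3.1) is at most $e^{-4}+\sum_{i\ge1}(i+1)^{-4}<1/2$. □

**Algorithm 2. Branching cutting plane method (BCPM)**

**Input:** A finite cover of $C$ by balls $B(c_j,r_j)$ with $c_j\in C$.

**Step 0.** Call the oracle at each $c_j$ with $r_j<\epsilon/M$. Put all other pairs $(c_j,r_j)$ in a list.

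**Step 1.** If the list is empty, stop and return a queried point $\hat x$ with the least value of $f$. Otherwise, remove a pair $(z,r)$ from the list and run Algorithm 1 at $z$.

**Step 2.** For each $i$ with $d_i\le r$, add the pair $\big(P_{Q_i}z,\sqrt{r^2-d_i^2}\big)$ to the list. Go to Step 1.

**Remark 3.3.** For Algorithm 2 we count oracle calls only, and we claim no bound on the arithmetic work. Constructive versions of the majorizing measure theorem are given in [6]. For cuts with few pieces, Section 5 gives a fully explicit method.

## 4. Complexity analysis

We first show that BCPM stops, and that its cuts certify the answer.

**Theorem 4.1.** *If the cuts are admissible, then BCPM stops after at most $2T\sum_j\varphi(Lr_j)$ oracle calls. The set $\mathcal G$ of cuts it has obtained satisfies*

$$f(y)\ge\max_{h\in\mathcal G}h(y)>f(\hat x)-\epsilon\qquad(y\in C). \tag{4.1}$$

*Proof.* Give a pair $(z,r)$ the weight $\exp(L^2r^2/\sigma^2)\ge1$, and call the pairs created from it in Step 2 its children. By (3.1), the children together have at most half the weight of their parent.

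An initial pair in the list has $Lr_j>\epsilon/M$, so its weight is $\varphi(Lr_j)$. Summing over generations shows that its tree has at most $2\varphi(Lr_j)$ nodes. Each node costs $T$ calls, and each ball not put in the list costs one call. This proves the first assertion.

Suppose that some $y\in C$ survives every cut obtained, and choose $j$ with $y\in B(c_j,r_j)$. The case $r_j<\epsilon/M$ is impossible, since the cut at $c_j$ is $M$-Lipschitz. So $y\in B(z,r)$ for some pair $(z,r)$ which entered the list.

By Lemma 3.2, $y$ lies in one of the sets $Q_i$ produced at $z$. Then $d_i\le r$, and (2.1) gives $\|y-P_{Q_i}z\|^2\le r^2-d_i^2$. Thus $y$ lies in the ball of a child. Repeating this argument produces an infinite branch in a finite tree, a contradiction.

Hence, for each $y\in C$, some cut $h$ returned at some point $x$ satisfies $h(y)>f(x)-\epsilon\ge f(\hat x)-\epsilon$. □

Two lemmas are needed for the lower bound. The first will be used again in Section 5.

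**Lemma 4.2.** *Let $\delta>\epsilon$, $\mu>0$, $s\ge1$, and let $V\subset C$ be finite and nonempty. Suppose that for every $x\in C$ there is a finite set $A(x)\subset B(0,\mu)$, with $0\in\operatorname{conv}A(x)$, such that*

$$S(x):=\Big\{v\in V\ \Big|\ \max_{a\in A(x)}\langle a,x-v\rangle<\delta\Big\}$$

*has at most $s$ points. Suppose that the cuts allowed at $x$ include*

$$h_x(y):=\delta+\min_{a\in A(x)}\langle a,y-x\rangle$$

*and all functions $c+\min\{0,\langle a,y-x\rangle\}$ with $c\in\mathbb R$ and $\|a\|\le\mu$. Then every randomized method needs at least $|V|/(2s)-1$ calls.*

*Proof.* For $v\in V$ put $f_v(y):=\min\{\delta,\mu\|y-v\|\}$, so that $\min_Cf_v=0$. We define an oracle for $f_v$.

Suppose that $v\notin S(x)$, and choose $a\in A(x)$ with $\langle a,x-v\rangle\ge\delta$. Then $\mu\|x-v\|\ge\delta$, so $f_v(x)=\delta=h_x(x)$. Also
$$h_x(y)\le\delta+\langle a,y-x\rangle\le\langle a,y-v\rangle\le\mu\|y-v\|,$$
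and $h_x\le\delta$ because $0\in\operatorname{conv}A(x)$. Thus $h_x$ is a cut of $f_v$ at $x$, and the oracle returns it.

Suppose that $v\in S(x)$. Put $a:=f_v(x)(x-v)/\|x-v\|^2$, with $a:=0$ if $x=v$. Then $\|a\|\le\mu$, and
$$f_v(x)+\min\{0,\langle a,y-x\rangle\}=\min\{f_v(x),\langle a,y-v\rangle\}\le f_v(y).$$
The oracle returns this cut.

Now fix the random choices of a method which makes at most $K$ calls. Run it with the answers $h_x$, which form an oracle for the constant function $\delta$. Let $X$ consist of its queries and its output, so that $|X|\le K+1$.

If $v\notin\bigcup_{x\in X}S(x)$, the run on $f_v$ is identical, and the output has value $\delta>\epsilon$. For a uniformly random $v$, the probability of success is therefore at most $(K+1)s/|V|$. Averaging over the random choices gives $(K+1)s/|V|\ge1/2$. □

**Lemma 4.3.** *There is a finite set $V\subset C$ with $|V|\ge\Gamma(30)/2$ and*

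$$|V\cap B(c,r)|\le\varphi(r/6)\qquad(c\in\mathbb R^n,\ r>0). \tag{4.2}$$

*Proof.* Singletons satisfy (4.2). Since $C$ is bounded, the subsets of $C$ which satisfy (4.2) have bounded size. Let $V$ be one of the largest size.

We claim that every $y\in C$ lies in a ball $B=B(c,r)$ with $\varphi(r/6)\le2|V\cap B|$. If $y\in V$, take $B(y,6\epsilon/M)$. Otherwise $V\cup\{y\}$ violates (4.2), so some ball $B\ni y$ satisfies $|V\cap B|+1>\varphi(r/6)\ge1$. Then $|V\cap B|\ge1$, and the claim follows.

These balls have bounded radii, since $\varphi(r/6)\le2|V|$. Choose a disjoint subfamily $B_i=B(c_i,r_i)$ whose fivefold enlargements cover $C$. It is finite because each $B_i$ meets $V$. Hence
$$\Gamma(30)\le\sum_i\varphi(5r_i/30)\le2\sum_i|V\cap B_i|\le2|V|.\qquad\square$$

We can now prove the main result.

**Theorem 4.4.** *For every nonempty compact convex $C\subset\mathbb R^n$ and all $M,\sigma,\epsilon>0$,*

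$$\tfrac14\,\Gamma(30)-1\ \le\ N^{\rm ran}\ \le\ N\ \le\ 2T\,\Gamma(1/L).$$

*The lower bound remains true if every cut is required to be a minimum of finitely many affine functions.*

*Proof.* The upper bound follows from Theorem 4.1 by taking the infimum over covers.

For the lower bound, take $V$ from Lemma 4.3. Put $\delta:=2\epsilon$ and $\mu:=\min\{M,\epsilon/\sigma\}$. Given $x\in C$, list $V$ as $v_1,v_2,\dots$ so that $\rho_j:=\|x-v_j\|$ is nondecreasing. For $j\ge2$, (4.2) gives $j\le\varphi(\rho_j/6)$. Therefore
$$\rho_j>6\epsilon/M,\qquad\rho_j\ge6\sigma\sqrt{\ln j}.$$

Let $a_j:=\delta(x-v_j)/\rho_j^2$ and $A(x):=\{0\}\cup\{a_j\mid j\ge2\}$. Since $\langle a_j,x-v_j\rangle=\delta$, we have $S(x)\subset\{v_1\}$. With $\beta:=\epsilon/(3\sigma)$,
$$\|a_j\|\le\min\{M/3,\ \beta/\sqrt{\ln j}\}\le\mu.$$

For $t\ge2$, the Gaussian tail bound gives
$$\mathbb P\Big(\max_{a\in A(x)}\langle a,g\rangle>\beta t\Big)\le\sum_{j\ge2}j^{-t^2/2}\le2^{2-t^2/2}\sum_{j\ge2}j^{-2}\le4^{-(t-2)}.$$
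Integration yields $w(A(x))\le\beta(2+1/\ln4)\le\epsilon/\sigma$. By (2.2), $h_x$ is admissible.

The two-piece cuts of Lemma 4.2 are also admissible, because $\mu\le M$ and $w(\{0,a\})=\|a\|/\sqrt{2\pi}\le\epsilon/\sigma$. Lemma 4.2 with $s=1$ completes the proof. □

On the logarithmic scale, the content can be replaced by

$$\mathcal E:=\inf_{r>0}\Big\{\ln\nu(C,r)+\frac{r^2}{\sigma^2}\Big\}.$$

**Corollary 4.5.** (i) *One always has $N\le2T\exp(L^2\mathcal E)$.*

(ii) *If $M\sigma\ge\epsilon$, then $\ln(4N^{\rm ran}+4)\ge\mathcal E/901-1$.*

(iii) *If $C$ lies in a ball of radius $R$, then*
$$\mathcal E\le\min\Big\{\frac{R^2}{\sigma^2},\ 4n\ln\Big(1+\frac{R^2}{n\sigma^2}\Big)\Big\}.$$

*Proof.* (i) For every $r>0$ we have $\Gamma(1/L)\le\nu(C,r)\exp(L^2r^2/\sigma^2)$.

(ii) Here $\varphi(r)\ge\max\{1,\exp(r^2/\sigma^2-1)\}$ for all $r$. A cover with $\sum_i\varphi(r_i/30)=G$ therefore has at most $G$ balls, each with $r_i^2\le900\sigma^2(1+\ln G)$. Thus $\mathcal E\le900+901\ln\Gamma(30)$, and Theorem 4.4 applies.

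(iii) The choice $r=R$ gives the first bound. Put $\theta:=R^2/(n\sigma^2)$. If $\theta\le1$, then $n\theta\le2n\ln(1+\theta)$. If $\theta>1$, the choice $r=\sigma\sqrt n$ gives $\mathcal E\le n\ln(1+2\sqrt\theta)+n\le4n\ln(1+\theta)$. □

The same functional $\mathcal E$ describes the minimax redundancy of the Gaussian model with mean in $C$ [10, Section 4.3]. This is the Shannon capacity of the channel $x\mapsto x+\sigma g$ with inputs in $C$.

Theorem 4.1 also extends the dual Sudakov inequality [14] to seminorms which vary from point to point.

**Corollary 4.6.** *Suppose that to each $x\in B(0,R)$ is assigned a seminorm $\|\cdot\|_x$ with $\mathbb E\|g\|_x\le1$. Then $B(0,R)$ is covered by at most $4\exp(L^2R^2/\epsilon^2)$ of the sets $\{y\mid\|y-x\|_x<\epsilon\}$.*

*Proof.* If $|\langle a,\cdot\rangle|\le\|\cdot\|_x$, then $\|a\|\sqrt{2/\pi}\le1$. Hence $-\|\cdot-x\|_x$ is an admissible cut of $f=0$, with $M=\sqrt{\pi/2}$ and $\sigma=\epsilon$. Here $T=2$. Apply Theorem 4.1 to the cover consisting of one ball, and use (4.1). □

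**Remark 4.7.** The factor $T$ cannot be removed from Theorem 4.4. For $C=B(0,\sigma)$ we have $\Gamma(1/L)\le e^{L^2}$. On the other hand, affine cuts satisfy (1.1) for every $\sigma$, and convex minimization on this ball needs of the order of $T$ calls when $T$ is large and $n\ge T$ [12].

**Remark 4.8.** To find an $\epsilon$-minimizer, admissibility is needed only at points with $f(x)>\inf_Cf+\epsilon$. Indeed, one may stop as soon as an inadmissible cut appears. This covers some non-Lipschitz functions, such as $f(x)=\sqrt{|x|}$ from [7]. For $x>\epsilon^2$, its cut $\min\{y/\sqrt x,\sqrt x\}$ has slopes at most $1/\epsilon$, and the case $x<-\epsilon^2$ is symmetric.

## 5. Minimum type cuts with a prescribed number of pieces

Let $k\ge2$. By (2.2), a minimum of $k$ affine functions with slopes of norm at most $M$ is admissible for

$$\sigma=\frac{\epsilon}{M\sqrt{2\ln k}}, \tag{5.1}$$

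and then $T=1$. So the upper bounds of Section 4 apply to $N_k$. The lower bound of Theorem 4.4 may use more than $k$ pieces, and new constructions are needed.

Until the examples, let $C=B(0,R)$ and $\kappa:=MR/\epsilon$. We begin with an explicit method.

**Algorithm 3. (Branching on the pieces)**

**Step 0.** Put $d:=\lceil\kappa^2\rceil-1$ and $Z_0:=\{0\}$.

**Step 1.** For $i=0,\dots,d$, call the oracle at every $z\in Z_i$. If $i<d$, let $Z_{i+1}$ consist of the points $P_C(z-\epsilon a/M^2)$, where $z\in Z_i$ and $a$ is a slope of the cut at $z$.

**Output:** A queried point with the least value of $f$.

**Theorem 5.1.** *Let $C=B(0,R)$, $\kappa>1$ and $d=\lceil\kappa^2\rceil-1$. Algorithm 3 returns an $\epsilon$-minimizer, so $N_k\le1+k+\dots+k^d$. If $d<k\le n+1$, then*

$$N_k^{\rm ran}\ge c(\kappa)\binom{k-1}{d}-1,$$

*where $c(\kappa)>0$ depends only on $\kappa$. In particular, for fixed $\kappa$ and $n\to\infty$, both $N_{n+1}$ and $N_{n+1}^{\rm ran}$ have the exact order $n^d$.*

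*Proof.* Rescale so that $M=R=1$ and $\epsilon=1/\kappa$. Let $x^*$ be a minimizer, and suppose that $f(z)>f(x^*)+\epsilon$ at every queried point $z$.

Let $h$ be the cut at $z$, and let $a$ be the slope of a piece of $h$ which is active at $x^*$. Then $\langle a,z-x^*\rangle\ge h(z)-h(x^*)>\epsilon$. Consequently
$$\|z-x^*\|>\epsilon,\qquad\|P_C(z-\epsilon a)-x^*\|^2<\|z-x^*\|^2-\epsilon^2.$$
After $d$ steps we obtain $z\in Z_d$ with $\epsilon^2<\|z-x^*\|^2\le1-d\epsilon^2$. This contradicts $d+1\ge\kappa^2$.

For the lower bound, put $\beta:=d^{-1/2}>\epsilon$ and $\delta:=(\beta+\epsilon)/2$. Let $V$ consist of the vectors in which exactly $d$ of the first $k-1$ coordinates equal $\beta$ and all other coordinates vanish. For $x\in C$ put
$$I(x):=\{i\le k-1\mid x_i>\beta-\delta\},\qquad A(x):=\{0\}\cup\{-e_i\mid i\le k-1,\ i\notin I(x)\},$$
where the $e_i$ are the coordinate vectors.

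If $v_i=\beta$ and $i\notin I(x)$, then $\langle-e_i,x-v\rangle\ge\delta$. So every $v\in S(x)$ is supported in $I(x)$. Since $\|x\|\le1$, we have $|I(x)|\le(\beta-\delta)^{-2}$, and hence $|S(x)|\le(\beta-\delta)^{-2d}$. As $|A(x)|\le k$, Lemma 4.2 applies with $\mu=1$. □

Apart from the oracle, Algorithm 3 uses $O(n)$ operations per point. For an explicitly given max-min function with slopes of norm at most $M$, the oracle simply returns an active minimum. So, on a ball and for fixed $\kappa$, the algorithm also solves the max-min subproblem (P1) of [7] globally to accuracy $\epsilon$ in polynomially many operations.

To let all parameters vary together, we need a set on a low-dimensional sphere from which distant points can be separated by $k$ pieces. Put

$$m:=2\quad(2\le k<25),\qquad m:=\lfloor\log_5k\rfloor\quad(k\ge25),\qquad\eta_0:=2^{-36}.$$

In both cases $m\ge2$ and $m\ge(\ln k)/4$.

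**Lemma 5.2.** *For $0<\eta\le\eta_0$, there are a number $\tau\ge\eta$ and a finite set $U$ of unit vectors in $\mathbb R^m$ with the following properties.*

(i) *$|U|\ge4\eta^{-m/8}$.*

(ii) *$\|u-u'\|^2\ge8\tau$ for distinct $u,u'\in U$.*

(iii) *If $\operatorname{dist}(\xi,U)\ge\tau$, there is a set $A$ of at most $k$ unit vectors such that $0\in\operatorname{conv}A$ and $\max_{a\in A}\langle a,\xi-u\rangle\ge\eta$ for all $u\in U$.*

*Proof.* **Case 1:** $k\ge25$. Put $\tau:=2\eta$. Take a maximal $4\sqrt\eta$-separated subset of the unit ball of $\mathbb R^{m-1}$, and lift it to the upper hemisphere. The resulting set $U$ satisfies (ii), and
$$|U|\ge(4\sqrt\eta)^{-(m-1)}\ge2^{-m}\eta^{-m/4}\ge4\eta^{-m/8}.$$

Let $A$ be a maximal $1/2$-separated subset of the unit sphere. Then $|A|\le5^m\le k$, and $\max_{a\in A}\langle a,\zeta\rangle\ge\|\zeta\|/2$ for all $\zeta$. This gives both $0\in\operatorname{conv}A$ and the inequality in (iii).

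**Case 2:** $k<25$. Let $U$ be the vertex set of a regular $q$-gon on the unit circle, where $q:=\lfloor\eta^{-1/3}\rfloor\ge4\eta^{-1/4}$. Put $\tau:=2q\eta$. Squared distances in $U$ are at least $16/q^2\ge16q\eta=8\tau$.

Let $\operatorname{dist}(\xi,U)\ge\tau$, and let $a$ be uniform on the unit circle. For each $u\in U$,
$$\mathbb P\big(|\langle a,\xi-u\rangle|<\eta\big)=\frac2\pi\arcsin\frac\eta{\|\xi-u\|}\le\frac\eta\tau=\frac1{2q}.$$
Some $a$ avoids all $q$ of these events. Take $A:=\{a,-a\}$. □

**Theorem 5.3.** *There are absolute constants $c_1,c_2,\kappa_0>0$ such that, for $C=B(0,R)\subset\mathbb R^n$, $2\le k\le2^n$ and $\kappa\ge\kappa_0$,*

$$c_1\,n\ln\Big(1+\frac{\kappa^2\ln k}n\Big)\le\ln N_k^{\rm ran}\le\ln N_k\le c_2\,n\ln\Big(1+\frac{\kappa^2\ln k}n\Big).$$

*Proof.* Rescale so that $M=R=1$. Put $\Lambda:=\kappa^2\ln k$ and $F:=n\ln(1+\Lambda/n)$. Then $\ln(1+\Lambda)\le F\le\Lambda$, so $F$ is uniformly large when $\kappa_0$ is large. The upper bound follows from (5.1) and Corollary 4.5(i), (iii).

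For the lower bound it suffices to show that $\ln(2N_k^{\rm ran}+2)\ge cF$ for an absolute $c>0$. We use Lemma 4.2 with $\mu=1$ and $\delta=2\epsilon$.

If $n=1$, then $k=2$. Take $V:=2\delta\mathbb Z\cap[-1,1]$ and $A(x):=\{1,-1\}$. Then $|S(x)|\le1$ and $|V|\ge\kappa/4$, which is enough.

Let $n\ge2$. Then $m\le n$. For large $\kappa_0$ we may put
$$J:=\min\{\lfloor n/m\rfloor,\ \lfloor\eta_0^2/\delta^2\rfloor\}\ge1,\qquad\eta:=\delta\sqrt J\le\eta_0.$$
Take $U$ and $\tau$ from Lemma 5.2. Split the first $mJ$ coordinates into $J$ blocks of length $m$, and let $V:=J^{-1/2}U^J\times\{0\}$. This is a set of unit vectors. Given $x\in C$, let $\xi_1,\dots,\xi_J$ be the blocks of $\sqrt J\,x$.

Suppose first that $\operatorname{dist}(\xi_i,U)\ge\tau$ for some $i$. Let $A(x)$ be the set from Lemma 5.2(iii), placed in the $i$-th block. For every $v\in V$ we have $\max_{a\in A(x)}\langle a,x-v\rangle\ge\eta/\sqrt J=\delta$. Thus $S(x)=\emptyset$.

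Otherwise, some $\bar v\in V$ is within distance $\tau$ of the projection of $x$ onto the first $mJ$ coordinates. Hence $\langle\bar v,x\rangle\ge1-\tau$. Take $A(x):=\{0,\bar v\}$. Since $\delta\le\eta\le\tau$, every $v\in S(x)$ satisfies
$$\langle\bar v,v\rangle>1-2\tau,\qquad\text{that is,}\qquad\|v-\bar v\|^2<4\tau.$$
By Lemma 5.2(ii), each block in which $v$ and $\bar v$ differ contributes at least $8\tau/J$ to this squared distance. So they differ in fewer than $J/2$ blocks, and $|S(x)|\le2^J|U|^{J/2}$.

Lemma 4.2 and Lemma 5.2(i) now give

$$\ln(2N_k^{\rm ran}+2)\ge\frac J2\ln\frac{|U|}4\ge\frac{mJ}{32}\ln\eta^{-2}. \tag{5.2}$$

If $J=\lfloor\eta_0^2/\delta^2\rfloor$, then $mJ\ge\eta_0^2\Lambda/32\ge\eta_0^2F/32$ and $\ln\eta^{-2}\ge1$.

Otherwise $n/2\le mJ\le n$, and so $\eta^{-2}\ge m/(4\epsilon^2n)\ge\Lambda/(16n)$. Hence $1+\Lambda/n\le17\eta^{-2}\le\eta^{-4}$, which gives $mJ\ln\eta^{-2}\ge F/4$.

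In both cases the right side of (5.2) is at least an absolute multiple of $F$. □

We finish with two examples in which the general theorem gives more than branching on the pieces.

**Example 5.4.** Let $C$ be the unit simplex in $\mathbb R^n$, the usual domain of the cutting angle method. Let $k=n+1$, $M=1$, $\epsilon<1$ and $q:=\lceil1/\epsilon\rceil$.

Following Maurey [17], draw $q$ vertices independently with probabilities $x_1,\dots,x_n$. Their average has mean square distance at most $1/q$ from $x$. Hence $\nu(C,q^{-1/2})\le n^q$, and (5.1) gives $\mathcal E\le3q\ln(n+1)$.

The lower bound construction of Theorem 5.1 works on $C$ with $d=q-1$ and $\beta=1/d>\epsilon$. For large $n$ we obtain
$$c(\epsilon)\,n^{q-1}\le N_{n+1}\le2(n+1)^{3L^2q}.$$
So the degree in $n$ has the order $1/\epsilon$ on the simplex, against $1/\epsilon^2$ on the ball.

**Example 5.5.** Let $C=B(0,1)$ and
$$f(x):=\max_{i\in I}\big|\langle H_ix,x\rangle-\beta_i\big|,$$
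where $I$ is finite and each $H_i$ is symmetric with nuclear norm at most $1$. The case $H_i=a_ia_i^T$ with $\|a_i\|\le1$ is phase retrieval with the maximum residual.

At $x$, choose an active term with its sign, and write it as $\langle Hy,y\rangle-\beta$. Split $H=H^+-H^-$ into its positive and negative parts. Then
$$\tilde h(y):=f(x)+2\langle Hx,y-x\rangle-\langle H^-(y-x),y-x\rangle$$
is a cut of $f$ at $x$. Its gradient $2H^+x-2H^-y$ has norm at most $2$ on $C$.

Let $h$ be the infimum of the tangent affine functions of $\tilde h$ at the points of $C$. Then $h$ is concave and $2$-Lipschitz, $h=\tilde h$ on $C$, and $h\ge\tilde h$ everywhere. Therefore
$$h(x)-\mathbb Eh(x+\sigma g)\le\sigma^2\operatorname{tr}H^-\le\sigma^2,$$
and $h$ is admissible with $M=2$ and $\sigma=\sqrt\epsilon$. By Theorem 4.1, BCPM finds and certifies a global $\epsilon$-minimizer with at most $2\lceil4/\epsilon\rceil e^{L^2/\epsilon}$ oracle calls. This number depends neither on the dimension nor on the number of equations.

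## References

[1] K. Adiprasito, I. Bárány, N. H. Mustafa and T. Terpai, Theorems of Carathéodory, Helly, and Tverberg without dimension. Discrete Comput. Geom. **64** (2020), 233–258.

[2] M. Yu. Andramonov, A. M. Rubinov and B. M. Glover, Cutting angle methods in global optimization. Appl. Math. Lett. **12** (1999), 95–100.

[3] F. Bachoc, T. Cesari and S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. Advances in Neural Information Processing Systems **34** (2021).

[4] M. Bădoiu, S. Har-Peled and P. Indyk, Approximate clustering via core-sets. Proc. 34th ACM Symposium on Theory of Computing (2002), 250–257.

[5] G. Beliakov, Geometry and combinatorics of the cutting angle method. Optimization **52** (2003), 379–394.

[6] S. Borst, D. Dadush, N. Olver and M. Sinha, Majorizing measures for the optimizer. arXiv:2012.13306.

[7] A. R. Doagooei and C. Tammer, Generalized cutting plane method by means of minimum type subdifferentials. Appl. Anal. Optim. **2** (2018), 159–170.

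[8] R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. Geom. Funct. Anal. **28** (2018), 1548–1596.

[9] P. Mattila, Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge, 1995.

[10] J. Mourtada, Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

[11] A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35** (2010), 52–78.

[12] A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley, New York, 1983.

[13] Yu. Nesterov, Introductory Lectures on Convex Optimization. Kluwer, Boston, 2004.

[14] A. Pajor and N. Tomczak-Jaegermann, Subspaces of small codimension of finite-dimensional Banach spaces. Proc. Amer. Math. Soc. **97** (1986), 637–642.

[15] D. Pallaschke and S. Rolewicz, Foundations of Mathematical Optimization. Kluwer, Dordrecht, 1997.

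[16] F. M. Pirani, DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319.

[17] G. Pisier, Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exposé 5, École Polytechnique, Palaiseau.

[18] A. M. Rubinov, Abstract Convexity and Global Optimization. Kluwer, Dordrecht, 2000.

[19] A. Sheykhi and A. R. Doagooei, Radiant separation theorem and minimum-type subdifferentials. J. Optim. Theory Appl. **174** (2017), 693–711.

[20] M. Talagrand, Regularity of Gaussian processes. Acta Math. **159** (1987), 99–149.

[21] M. Talagrand, Upper and Lower Bounds for Stochastic Processes, 2nd edition. Springer, Cham, 2021.

[22] S. A. Vavasis, Approximation algorithms for indefinite quadratic programming. Math. Program. **57** (1992), 279–311.
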